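# A Kiefer–Wolfowitz Theorem under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner tracking a drifting linear model loses by selecting its samples one stage at a time. We prove that the cumulative worst-case prediction variance of the myopic D-optimal policy is at most $e/(e-1)\approx1.58$ times that of any other policy, including one that knows all future candidate pools. This holds for every Gaussian drift, dimension, horizon, and signal-to-noise ratio, and the constant is sharp. In contrast, the steady-state D-optimal policy can lose a factor $\Omega(d)$ in dimension $d$, and myopically minimizing the prediction variance itself can lose $\Omega(\sqrt d)$. We extend the guarantee to integral designs and to adversarial drift. Finally, with one sample per stage and logarithmic loss, the myopic policy has ratio exactly 2. No online policy does better, and doing better offline is NP-hard.

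## 1 Introduction

A deployed predictor must be retrained as the relation between features and labels changes, and usually only part of the available data can be labeled. Yıldız, Su, Joe-Wong, Yeh, and Ioannidis [1] formalize the resulting selection problem as *Markovian experimental design*. Their model follows

$$\beta_{k+1}=\rho\beta_k+(1-\rho)\beta_*+w_k,\qquad \rho\in(0,1),\quad w_k\sim\mathcal N(0,\sigma_w^2I),\tag{1}$$

and is tracked by a Kalman filter. They show that the myopic and steady-state D-optimal policies, which minimize the determinant of the posterior covariance, solve convex programs. The determinant serves as a proxy for prediction error. Richer dynamics, non-myopic policies, and adversarial drift are left open.

For a fixed model with no prior, the proxy is justified by the Kiefer–Wolfowitz theorem [2]: a D-optimal design also minimizes the largest prediction variance over the candidates. Under drift, a sample also affects later stages, whose candidates may not yet be known. This leads to our question: measured by prediction error, how far is myopic D-optimal design from the best end-to-end policy?

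Our contributions are as follows:

- We prove that the myopic D-optimal policy is within a factor $e/(e-1)$ of every policy in cumulative worst-case prediction variance (Thm. 1). The drift need not be isotropic, stable, stationary, or Markovian. The constant is sharp, even for stable time-invariant systems with a fixed pool (Thm. 2).
- We show that neither the steady-state policy of [1] nor myopic minimization of the prediction variance has a dimension-free guarantee (Thm. 3).
- We treat integral designs. If excess variance at most $\varepsilon\sigma^2$ is attainable at every stage, myopic local search has ratio $e/(e-1)+O(\varepsilon)$, however small the budget is compared to $d$ (Thm. 4). With one sample per stage and logarithmic loss, no accuracy assumption is needed. The myopic ratio of 2 is then optimal among online policies and, unless P = NP, among efficient ones (Thm. 5).
- Under adversarial drift of bounded energy, the myopic policy is within a factor $e^2/(e-1)$ of every adaptive design combined with any estimator (Thm. 6).

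The technical difficulty is that, after the first stage, two policies hold different posteriors, whose covariances need not commute and can be arbitrarily far apart. Thus, no stage-by-stage comparison of their errors is possible. We measure the comparator's accumulated advantage by the value of a water-filling problem. Every unit of excess error of the myopic policy consumes a unit of this potential, while the comparator can replenish it by at most $1/e$ times the myopic policy's error.

## 2 Related Work

The equivalence theorem [2] underlies classic design algorithms [3], and its optimality condition extends to Bayesian criteria [4]. Madan et al. [5] analyze local search for static integral designs with at least $d$ samples; our Lemma 3 is an exchange inequality of the kind they use. These works optimize a single, final covariance, whereas we control the error along the whole trajectory.

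In sensor selection and scheduling, greedy methods come with guarantees for entropy reduction, over one step [6] or a whole trajectory [7]. The usual filtering errors are not supermodular [8], and bounds based on approximate supermodularity depend on the system matrices [9]. Choosing a fixed sensor set to minimize the trace of the steady-state covariance admits no constant-factor approximation unless P = NP [10]. Our criterion differs in that error is evaluated at the points that can be sampled.

Online experimental design has been studied through competitive ratios for maximizing a terminal utility [11], and through regret against a fixed allocation [12]. Si Salem [13] gives regret bounds for data retention. The elliptical potential lemma (see [14]) bounds cumulative variance by information gain. The latter can exceed the optimal cumulative variance by an arbitrary factor, so it gives no ratio. Our Lemma 1 replaces it with a comparison between two design sequences. We apply that lemma in the manner of smoothness arguments for the price of anarchy [15], and its potential is the Lagrangian form of Gaussian water-filling [16].

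Besides [1], the closest work we know is by Mussmann [17]. For static A/V-optimal design, he bounds the ratio of greedy to optimal risk by $h+e/(e-1)$, where $h$ is the largest prior signal-to-noise ratio, and shows that linear growth in $h$ is necessary. His criterion, algorithm, and proof (via approximate submodularity) differ from ours. To our knowledge, Thm. 1 is the first guarantee for myopic Kalman filter scheduling that bounds the ratio of the errors themselves by a universal constant.

## 3 Myopic Design under Arbitrary Drift

### 3.1 Problem Setting

**Concept Drift.** The models $\beta_1,\beta_2,\ldots\in\mathbb R^d$ are jointly Gaussian with a known law. This covers all dynamics $\beta_{k+1}=A_k\beta_k+w_k$ with Gaussian noise. It also covers Eq. (1), with $\beta_*$ either known or given a Gaussian prior.

**Label Collection.** At stage $k$, the learner receives a finite pool $\mathcal X_k\subset\mathbb R^d$ and a budget $n_k>0$. Both sequences are arbitrary. Sampling $x$ returns $x^\top\beta_k$ plus independent $\mathcal N(0,\sigma^2)$ noise. Rescaling features, we set $\sigma=1$.

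A *design* is a probability vector $\pi_k$ on $\mathcal X_k$. It observes each $x$ with precision $n_k\pi_k(x)$, and has information matrix

$$B_k=n_k\sum_{x\in\mathcal X_k}\pi_k(x)\,xx^\top .$$

As in [1], designs are fractional by default. A design is *integral* if every $n_k\pi_k(x)$ is an integer. A *policy* $\pi$ is a sequence of designs, and is *online* if no design depends on later pools. We write $\Sigma_{k|k-1}$ and $\Sigma_{k|k}$ for the covariance of $\beta_k$ before and after the stage-$k$ labels.

**Prediction Error.** The expected squared error in predicting a fresh label at $x$ is $1+x^\top\Sigma_{k|k}x$. We take the worst case of its reducible part over the pool:

$$g_k(\pi)=\max_{x\in\mathcal X_k}x^\top\Sigma_{k|k}x,\qquad R_T(\pi)=\sum_{k=1}^Tn_k\,g_k(\pi).\tag{2}$$

For a constant budget, $R_T$ is proportional to the time average of the classic G-optimality criterion.

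**Myopic Design.** The myopic D-optimal policy $\pi^{\rm D}$ maximizes $\log\det(I+B_k\Sigma_{k|k-1})$ at each stage. This is the convex program of [1, Thm. 3], and it needs only the current pool and covariance. The objective has partial derivatives $n_kx^\top\Sigma_{k|k}x$. Hence, a design is optimal exactly when its *gap*

$$\delta_k(\pi)=n_kg_k(\pi)-\operatorname{tr}(B_k\Sigma_{k|k})\ \ge0\tag{3}$$

vanishes.

### 3.2 Near-Optimality of Myopic Design Selection

**Theorem 1.** *For every Gaussian drift, all pools and budgets, every horizon $T$, and any two policies $\pi,\pi^*$,*

$$R_T(\pi)\le\frac e{e-1}\Big(R_T(\pi^*)+\sum_{k=1}^T\delta_k(\pi)\Big).$$

*In particular, $R_T(\pi^{\rm D})\le\frac e{e-1}\min_{\pi^*}R_T(\pi^*)$.*

The proof is in App. B. The comparator $\pi^*$ may know all future pools. It may also randomize and adapt to labels: posterior covariances depend only on the realized designs, so the bound holds for each realization. Moreover, $\delta_k$ is the Frank–Wolfe duality gap, so the theorem covers inexact solvers.

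The same proof applies when designs are restricted to compact convex sets $\Pi_k$, provided $g_k$ is redefined as $\max_{\mu\in\Pi_k}\sum_x\mu(x)x^\top\Sigma_{k|k}x$. For selection without replacement, i.e., $\pi_k(x)\le1/n_k$ with $n_k$ an integer, this is the mean of the $n_k$ largest variances.

The theorem rests on the following inequality.

**Lemma 1.** *Let $H_k,H_k^*\succeq0$, $Q_k=I+\sum_{j\le k}H_j$, and $P_k=I+\sum_{j\le k}H_j^*$. Then*

$$\sum_{k=1}^T\operatorname{tr}(H_kQ_k^{-1})\le\sum_{k=1}^T\operatorname{tr}(H_kP_k^{-1})+\frac1e\sum_{k=1}^T\operatorname{tr}(H_k^*Q_k^{-1}).$$

Our next result, proved in App. C, shows that the constant is exact, and that every policy without foresight must lose a constant factor.

**Theorem 2.** *Let $c<e/(e-1)$.*

*(a) There is a stable time-invariant system with a fixed pool, and a stationary integral policy $\pi^*$, such that $R_T(\pi^{\rm D})>cR_T(\pi^*)$ for all large $T$.*

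*(b) For every $\rho\in(0,1)$, the ratio $c$ is also exceeded under Eq. (1), for some horizon and sequence of pools.*

*(c) No online policy, even a randomized one, guarantees a ratio of $5/4$.*

### 3.3 Steady-State and Myopic G-Optimal Selection

Two alternatives may seem preferable to $\pi^{\rm D}$. The *steady-state D-optimal* policy [1, Prob. (13)] accounts for the long run. The *myopic G-optimal* policy minimizes $g_k$ itself at each stage. Neither has a constant ratio.

**Theorem 3.** *Let $d\ge2$. There are time-invariant instances in $\mathbb R^d$ with a fixed pool, and stationary policies $\pi^*$, for which $\lim_{T\to\infty}R_T(\pi)/R_T(\pi^*)$ is*

*(a) arbitrarily close to $(d+1)/2$, when $\pi$ is steady-state D-optimal and the drift follows Eq. (1);*

*(b) at least $\frac38\sqrt d$, when $\pi$ is myopic G-optimal.*

The proof is in App. D.

### 3.4 Integral Design Selection

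Call an integral design *exchange-stable* if replacing one sample by another candidate never increases the myopic D-optimal objective. Every optimal integral design has this property, and Fedorov's exchange algorithm [3] terminates at such a design.

**Theorem 4.** *Let $\pi$ be integral and exchange-stable at every stage. Let $\pi^*$ be any fractional policy with $g_k(\pi^*)\le\varepsilon$ for all $k\le T$, where $0<\varepsilon\le1/20$. Then*

$$R_T(\pi)\le\frac{1+4\varepsilon}{1-1/e-12\varepsilon}\,R_T(\pi^*).$$

The proof is in App. E. No relation between $n_k$ and $d$ is required, and prior variances may be arbitrarily large. Some accuracy assumption is necessary, however. With $n_k=1$, two coordinate vectors as the pool, and independent models $\beta_k\sim\mathcal N(0,MI_2)$, a fractional design attains $g_k\le2$, while every integral design has $g_k=M$.

On a logarithmic scale, no such assumption is needed. Let $n_k=1$, so that the myopic integral policy samples a candidate of largest a priori variance. We score its forecasts by

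$$J_T(\pi)=\sum_{k=1}^T\log(1+h_k),\qquad h_k=\max_{x\in\mathcal X_k}x^\top\Sigma_{k|k-1}x .$$

**Theorem 5.** *The myopic integral policy $\pi$ satisfies $J_T(\pi)\le2J_T(\pi^*)$ for every integral $\pi^*$. For any $c<2$, no online integral policy, even a randomized one, guarantees ratio $c$. Unless P = NP, neither does any polynomial-time algorithm given all pools in advance.*

The proof is in App. F. Thus, for this criterion, no tractable non-myopic policy has a better worst-case ratio than the myopic one.

### 3.5 Adversarial Setting

Now let the trajectory be deterministic and unknown, subject only to

$$\beta_1^\top\Sigma_0^{-1}\beta_1+\sum_{k<T}(\beta_{k+1}-A_k\beta_k)^\top W_k^{-1}(\beta_{k+1}-A_k\beta_k)\le1,\tag{4}$$

for given $A_k$ and $\Sigma_0,W_k\succ0$. Label noise remains Gaussian. A *procedure* selects designs, possibly randomly and adaptively, and outputs arbitrary predictions $\hat y_k(x)$ after stage $k$. Its risk is

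$$\sum_{k=1}^Tn_k\max_{x\in\mathcal X_k}\ \sup_{\beta\text{ satisfying (4)}}\mathbb E\big(\hat y_k(x)-x^\top\beta_k\big)^2 .$$

**Theorem 6.** *Run $\pi^{\rm D}$ and the Kalman filter with prior $\mathcal N(0,\Sigma_0)$, transitions $A_k$, and drift covariances $W_k$. The resulting risk is at most $e^2/(e-1)<4.31$ times that of any procedure.*

The proof is in App. G.

## 4 Conclusion

Under arbitrary Gaussian drift, D-optimal design remains minimax for prediction up to the sharp factor $e/(e-1)$, provided it is applied stage by stage. Planning and foresight can improve on it by no more than this factor. The best ratio attainable by an online fractional policy lies between $5/4$ and $e/(e-1)$, and determining it is open. It would also be interesting to know whether a constant ratio survives when the drift law must be learned. Limitations are listed in App. H.

## References

[1] A. Y. Yıldız, L. Su, C. Joe-Wong, E. Yeh, and S. Ioannidis. Markovian experimental design under concept drift. *NeurIPS*, 2026.

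[2] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[3] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[4] K. Chaloner and I. Verdinelli. Bayesian experimental design: A review. *Statistical Science*, 10:273–304, 1995.

[5] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[6] M. Shamaiah, S. Banerjee, and H. Vikalo. Greedy sensor selection: Leveraging submodularity. *CDC*, 2010.

[7] V. Tzoumas, N. A. Atanasov, A. Jadbabaie, and G. J. Pappas. Scheduling nonlinear sensors for stochastic process estimation. arXiv:1609.08536, 2016.

[8] S. T. Jawaid and S. L. Smith. Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems. *Automatica*, 61:282–288, 2015.

[9] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro. Approximate supermodularity of Kalman filter sensor selection. arXiv:1912.03799, 2019.

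[10] L. Ye, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection for Kalman filtering. *ACC*, 2018.

[11] R. Eghbali, J. Saunderson, and M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312, 2018.

[12] E. Asadollahi and D. M. Ostrovskii. Universal designs: Optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

[13] T. Si Salem. Adaptive transductive inference via sequential experimental design with contextual retention. *NeurIPS Workshop on Bayesian Decision-making and Uncertainty*, 2024.

[14] A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

[15] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

[16] E. Telatar. Capacity of multi-antenna Gaussian channels. *European Transactions on Telecommunications*, 10:585–595, 1999.

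[17] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

[18] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

[19] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[20] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

## A Lifting to the Trajectory Space

Fix $T$ and write $\beta_k=\mathbb E\beta_k+F_kz$ for $k\le T$, where $z\sim\mathcal N(0,I_N)$. Sampling $x$ at stage $k$ amounts to observing $v^\top z$ in noise, with $v=F_k^\top x$. Define

$$\mathcal V_k=F_k^\top\mathcal X_k,\qquad H_k=F_k^\top B_kF_k,\qquad Q_k=I+\sum_{j\le k}H_j .$$

Then $Q_k$ is the posterior precision of $z$, so $\Sigma_{k|k}=F_kQ_k^{-1}F_k^\top$ and $\Sigma_{k|k-1}=F_kQ_{k-1}^{-1}F_k^\top$. It follows that

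$$g_k=\max_{v\in\mathcal V_k}v^\top Q_k^{-1}v,\qquad \operatorname{tr}(H_kQ_k^{-1})=n_kg_k-\delta_k,\qquad \det(I+B_k\Sigma_{k|k-1})=\frac{\det Q_k}{\det Q_{k-1}}.\tag{5}$$

Let $H_k^*,P_k,g_k^*$ be the corresponding quantities for $\pi^*$. Both $H_k$ and $H_k^*$ are $n_k$ times an average of matrices $vv^\top$ with $v\in\mathcal V_k$. Hence,

$$\operatorname{tr}(HQ_k^{-1})\le n_kg_k,\qquad\operatorname{tr}(HP_k^{-1})\le n_kg_k^*,\qquad\text{for }H\in\{H_k,H_k^*\}.\tag{6}$$

In the remaining appendices, $u_i$ denotes a standard basis vector.

## B Proofs of Lemma 1 and Theorem 1

We first record a Jensen-type determinant inequality. We then use it to bound the one-stage change of a potential, and sum over stages.

**Lemma 2.** *If $Y\succeq0$ and $0\preceq C\preceq I$, then $\log\det(I+YC)\ge\operatorname{tr}\big(C\log(I+Y)\big)$.*

*Proof.* The left side equals $\log\det(I+Y^{1/2}CY^{1/2})$, which is concave in $C$, and the right side is linear in $C$. Since $C$ is a convex combination of orthogonal projections, it suffices to treat $C=UU^\top$, where $U$ has orthonormal columns $c_j$. Choose these so that $U^\top YU$ is diagonal. The scalar Jensen inequality then gives

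$$\log\det(I+U^\top YU)=\sum_j\log\big(c_j^\top(I+Y)c_j\big)\ge\sum_jc_j^\top\log(I+Y)\,c_j .\qquad\square$$

**The potential.** For $Q,P\succ0$, let

$$\Phi(Q,P)=\max_{Y\succeq0}\ \big\{\log\det(I+YP)-\operatorname{tr}(YQ)\big\}.$$

Taking $Y=0$ shows that $\Phi\ge0$. For invertible $S$, substituting $S^{-1}YS^{-\top}$ for $Y$ shows that $\Phi(S^\top QS,S^\top PS)=\Phi(Q,P)$. We may therefore compute $\Phi$ with $P=I$ and $Q=\operatorname{diag}(q_i)$.

By Hadamard's inequality, the objective is then at most $\sum_i[\log(1+Y_{ii})-q_iY_{ii}]$, with equality for diagonal $Y$. The maximum is thus attained at

$$Y=\operatorname{diag}\big(\max\{q_i^{-1}-1,\,0\}\big).$$

In particular, $\Phi(I,I)=0$. Since $\log r\le r/e$ for all $r>0$, this maximizer satisfies

$$Y\succeq Q^{-1}-I,\qquad\log(I+Y)\preceq\tfrac1eQ^{-1}.\tag{7}$$

**One stage.** We claim that

$$\Phi(Q_{k-1},P_{k-1})-\Phi(Q_k,P_k)\ge\operatorname{tr}\big(H_k(Q_k^{-1}-P_k^{-1})\big)-\tfrac1e\operatorname{tr}(H_k^*Q_k^{-1}).\tag{8}$$

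Every term is invariant under a common congruence of all the matrices. So assume that $P_k=I$ and $Q_k$ is diagonal, and let $Y$ be the above maximizer for $(Q_k,P_k)$. We use the same $Y$ as a feasible point for the previous pair. Since $0\prec P_{k-1}=I-H_k^*\preceq I$, Lemma 2 gives

$$\begin{aligned}\Phi(Q_{k-1},P_{k-1})&\ge\log\det\big(I+Y(I-H_k^*)\big)-\operatorname{tr}\big(Y(Q_k-H_k)\big)\\&\ge\operatorname{tr}\big((I-H_k^*)\log(I+Y)\big)-\operatorname{tr}(YQ_k)+\operatorname{tr}(YH_k)\\&=\Phi(Q_k,P_k)+\operatorname{tr}(H_kY)-\operatorname{tr}\big(H_k^*\log(I+Y)\big).\end{aligned}$$

Applying Eq. (7) yields Eq. (8).

**Summation.** The left sides of Eq. (8) sum to $-\Phi(Q_T,P_T)\le0$, which proves Lemma 1. Substituting Eqs. (5)–(6) into that lemma, we obtain

$$R_T(\pi)-\sum_{k=1}^T\delta_k\le R_T(\pi^*)+\tfrac1eR_T(\pi).$$

Rearranging proves Thm. 1. $\square$

## C Proof of Theorem 2

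**Part (a).** Fix $\nu>e-2$ and a large integer $L$, and set $q_j=1+j(e-1)/L$. The model is

$$\beta_k=(\xi_k,\xi_{k-1},\ldots,\xi_{k-L},\ \eta_{k,1},\ldots,\eta_{k,L}).$$

All the scalar variables are independent. For $k\ge1$, we take $\xi_k\sim\mathcal N(0,L)$ and $\eta_{k,i}\sim\mathcal N(0,1)$. The initial values are $\xi_{1-j}\sim\mathcal N(0,1/q_{j-1})$ for $1\le j\le L$. This is a time-invariant system with a nilpotent transition matrix. Let

$$b=\Big(1-\tfrac1L,\ \underbrace{\tfrac{e-1}L,\ldots,\tfrac{e-1}L}_{L},\ \underbrace{\tfrac\nu L,\ldots,\tfrac\nu L}_{L}\Big).$$

The budget is 1. The pool consists of $x^*=\sqrt e\,u_1$ and all *sign vectors* $(\pm\sqrt{b_i})_i$.

At stage 1, the a priori precision is $\operatorname{diag}(1/L,q_0,\ldots,q_{L-1},1,\ldots,1)$. The uniform design on sign vectors has $B=\operatorname{diag}(b)$, and yields the posterior precision

$$\operatorname{diag}(q_0,q_1,\ldots,q_L,\ 1+\nu/L,\ldots,1+\nu/L).$$

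Under this posterior, $x^*$ has variance $e$, and every sign vector has variance

$$\gamma_L=1-\frac1L+\sum_{j=1}^L\frac{e-1}{Lq_j}+\frac\nu{1+\nu/L}\ \longrightarrow\ 1+\int_1^e\frac{dq}q+\nu=2+\nu>e .$$

For large $L$, the gap (3) therefore vanishes. By strict concavity of $\log\det$, $\operatorname{diag}(b)$ is the only myopically optimal information matrix. After the shift, the a priori precision is the same as at stage 1. Hence, $g_k(\pi^{\rm D})=\gamma_L$ for all $k$.

Let $\pi^*$ always sample $x^*$. For $k>L$, the posterior is diagonal and every $\xi$-coordinate has precision above $e$. Thus, $x^*$ has variance at most 1, and each sign vector has variance at most $(1+(e-1))/e+\nu=1+\nu$. The long-run ratio is at least $\gamma_L/(1+\nu)$. This tends to $e/(e-1)$ as $L\to\infty$ and then $\nu\downarrow e-2$.

**Part (b).** Fix an instance and a horizon from part (a) with ratio above $c$, and lift it as in App. A. Consider Eq. (1) in $\mathbb R^N$ with $\beta_*=0$, $\beta_1\sim\mathcal N(0,I)$, and pools $\rho^{1-k}\mathcal V_k$. At $\sigma_w=0$, this is exactly the lifted instance.

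The myopic information matrix uniquely maximizes a jointly continuous function over a fixed compact set. It is therefore continuous in the positive definite a priori covariance. By induction on $k$, the losses of both policies are continuous in $\sigma_w$, so the ratio exceeds $c$ for small $\sigma_w>0$.

**Part (c).** Let $\beta_k=z\sim\mathcal N(0,I_m)$ and $n_k=1$. The first pool is $\{\sqrt2u_1,\ldots,\sqrt2u_m\}$. Each of the next $L$ pools is $\{\sqrt{3/L}\,u_i\}$, for one uniformly random index $i$.

Any first design gives some candidate weight at most $1/m$, so $g_1\ge2/(1+2/m)$. For an online policy, the precision of coordinate $i$ after stage 1 has mean $1+2/m$. By Jensen's inequality,

$$\mathbb E R_{L+1}\ge\frac2{1+2/m}+\sum_{j=1}^L\frac{3/L}{1+2/m+3j/L}\ \longrightarrow\ 2+\log4\qquad(m,L\to\infty).$$

A policy that samples coordinate $i$ first pays at most $2+\int_0^3dt/(3+t)=2+\log2$. Finally, $(2+\log4)/(2+\log2)>5/4$. $\square$

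## D Proof of Theorem 3

**Part (a).** In Eq. (1), take $\beta_*=0$, $\sigma_w=1$, and $\rho^2=1-1/t$ with $t>1$. Let the budget be 1 and the pool be $\{\sqrt t\,u_1,\ u_2/\sqrt t,\ldots,u_d/\sqrt t\}$.

Under a stationary design, the steady-state precision is diagonal. A coordinate receiving information $\lambda$ per stage has precision $q$ solving $q=\lambda+q/(\rho^2+q)$. As in [1, Lemma 1], this gives

$$q(\lambda)=\tfrac12\Big(s+\sqrt{s^2+4\rho^2\lambda}\Big),\qquad s=\lambda+1/t .$$

Note that $\max\{s,\rho\sqrt\lambda\}\le q(\lambda)\le s+\sqrt\lambda$. So, as $t\to\infty$, uniformly in $p\in[0,1]$,

$$q(tp)/t\to p,\qquad\sqrt t\,q(p/t)\to\sqrt p .$$

For a stationary design with weights $p_1,\ldots,p_d$, the rescaled determinant of the precision thus converges uniformly to $p_1\prod_{i>1}\sqrt{p_i}$. This limit has a unique maximizer on the simplex, with $p_1=2/(d+1)$ and $p_i=1/(d+1)$ for $i>1$. The steady-state D-optimal designs converge to it.

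Along any designs converging to a point with positive weights, the first candidate's steady-state variance tends to $1/p_1$, and all others tend to 0. The steady-state D-optimal loss per stage therefore tends to $(d+1)/2$. A design with positive weights and $p_1$ close to 1 has limiting loss close to 1.

**Part (b).** Let $m=d-1$ and $\beta_k=(\theta,\eta_k)$, where $\theta\sim\mathcal N(0,I_m)$ is constant and the $\eta_k\sim\mathcal N(0,1)$ are independent. Set $a=1/(4\sqrt m)$ and $D=\operatorname{diag}(a,\ldots,a,\frac12)$. The budget is 1, and the pool consists of $u_d$ and all sign vectors $(\pm\sqrt{D_{ii}})_i$.

Suppose the a priori covariance is $I$. Averaging over sign vectors shows that any design satisfies

$$g\ge f(B):=\operatorname{tr}\big(D(I+B)^{-1}\big).$$

The function $f$ is strictly convex. At $B_0=u_du_d^\top$, its negative gradient is $\operatorname{diag}(a,\ldots,a,\frac18)$. This quadratic form equals $\frac18$ on every candidate, since $ma^2+\frac1{16}=\frac18$. Hence, $B_0$ uniquely minimizes $f$ over the feasible information matrices.

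At $B_0$, we have $g=f(B_0)=(\sqrt m+1)/4$, because $u_d$ has variance only $\frac12$. The myopic G-optimal policy therefore chooses $B_0$. It learns nothing about $\theta$, so the same choice recurs at every stage.

Under the uniform design on sign vectors, their variance at stage $k$ is $ma/(1+ka)+\frac13$, and that of $u_d$ is $\frac23$. The long-run ratio is thus $\frac38(\sqrt m+1)\ge\frac38\sqrt d$. $\square$

## E Proof of Theorem 4

By Thm. 1, it suffices to bound $\sum_k\delta_k$. We first bound each gap in terms of $g_k$. Since the hypothesis concerns only $\pi^*$, we then use a second potential to control the stages where $g_k$ is large.

Fix a stage and drop its index. Write $Q_-=Q-H$, $P_-=P-H^*$, and $\theta=g/(1+g)$.

**Lemma 3.** *An exchange-stable design satisfies $\operatorname{tr}(HQ^{-1})\ge n\theta$. Consequently, $\delta\le ng^2/(1+g)$.*

*Proof.* Let $v_j$ be a selected vector and $Q'=Q-v_jv_j^\top$. Since $\det(Q'+vv^\top)=(1+v^\top Q'^{-1}v)\det Q'$, stability implies

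$$r:=v_j^\top Q'^{-1}v_j=\max_{v\in\mathcal V}v^\top Q'^{-1}v\ge g .$$

By the Sherman–Morrison formula, $v_j^\top Q^{-1}v_j=r/(1+r)\ge\theta$. Now sum over the $n$ samples and use Eq. (5). $\square$

**Lemma 4.** *Let $\Delta=\operatorname{tr}\big((Q_-^{-1}-Q^{-1})P_-\big)$. Under the hypotheses of Thm. 4,*

$$\Delta\ge\frac{ng^2}{2\varepsilon(1+2g)}-ng .$$

*Proof.* As $\Delta\ge0$, assume $g>0$. After a congruence, $Q=I$ and $H=\operatorname{diag}(s_i)$. Here $s_i\in[0,1)$, and at most $n$ of the $s_i$ are nonzero. With $p_i=(P_-)_{ii}$, we have $\Delta=\sum_ip_is_i/(1-s_i)$.

Using $(M^{-1})_{ii}\ge1/M_{ii}$ for $M\succ0$, and then Eq. (6), we get

$$\begin{aligned}\sum_i\frac{s_i}{p_i+s_i}&\le\operatorname{tr}\big(H(P_-+H)^{-1}\big)=N-\operatorname{tr}\big(P_-(P_-+H)^{-1}\big)\\&\le N-\operatorname{tr}\big(P_-(P+H)^{-1}\big)=\operatorname{tr}\big((H+H^*)(P+H)^{-1}\big)\le2n\varepsilon .\end{aligned}$$

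By Lemma 3, we can choose $t_i\in[0,s_i]$ with $\sum_it_i=n\theta$. Then also $\sum_it_i/(p_i+t_i)\le2n\varepsilon$. Put $w_i=1/(1-\theta t_i)$, so that $w_i\le1/(1-s_i)$ and $w_i\le1+g$. By Cauchy–Schwarz,

$$\Delta\ge\sum_it_iw_i(p_i+t_i)-\sum_it_i^2w_i\ge\frac{\big(\sum_it_i\sqrt{w_i}\big)^2}{2n\varepsilon}-(1+g)n\theta .$$

The map $t\mapsto t/\sqrt{1-\theta t}$ is convex on $[0,1]$ and vanishes at 0, and at most $n$ of the $t_i$ are nonzero. Jensen's inequality thus gives $\sum_it_i\sqrt{w_i}\ge n\theta/\sqrt{1-\theta^2}$. The claim follows, since $\theta^2/(1-\theta^2)=g^2/(1+2g)$ and $(1+g)\theta=g$. $\square$

**The second potential.** Let $r_i>0$ be the eigenvalues of $Q^{-1}P$, and define

$$\Psi(Q,P)=\sum_i\frac{(r_i-1)^2}{r_i+1}=\operatorname{tr}(Q^{-1}P)-3N+4\operatorname{tr}\big(Q(Q+P)^{-1}\big).$$

Then $\Psi\ge0$ and $\Psi(I,I)=0$. Over one stage, the first term changes by $\operatorname{tr}(H^*Q^{-1})-\Delta\le ng-\Delta$.

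Since $\operatorname{tr}(Q_-(Q+P)^{-1})\le\operatorname{tr}(Q_-(Q_-+P_-)^{-1})$, the last term increases by at most

$$4\operatorname{tr}\big(H(Q+P)^{-1}\big)\le\operatorname{tr}\big(H(Q^{-1}+P^{-1})\big)\le ng+ng^*,$$

where we used the matrix arithmetic–harmonic mean inequality. Summing over stages and applying Lemma 4,

$$0\le\Psi(Q_T,P_T)\le3R_T(\pi)+R_T(\pi^*)-\frac1{2\varepsilon}\sum_k\frac{n_kg_k^2}{1+2g_k}.$$

By Lemma 3, $\delta_k\le2n_kg_k^2/(1+2g_k)$. Hence,

$$\sum_k\delta_k\le12\varepsilon R_T(\pi)+4\varepsilon R_T(\pi^*).$$

Substituting this into Thm. 1 completes the proof, as $12\varepsilon<1-1/e$. $\square$

## F Proof of Theorem 5

**Upper bound.** We merge the two sample sequences, as in the analysis of greedy submodular maximization [18]. Let $S_k=Q_k+P_k-I$. This matrix is obtained from $S_{k-1}\succeq P_{k-1}$ by two rank-one updates with vectors in $\mathcal V_k$. Each raises $\log\det$ by at most $\log(1+h_k(\pi^*))$.

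The myopic update raises $\log\det Q_{k-1}$ by exactly $\log(1+h_k(\pi))$. Therefore,

$$J_T(\pi)=\log\det Q_T\le\log\det S_T\le2J_T(\pi^*).$$

**Hardness.** We reduce from the NP-complete PARTITION problem [19]: given positive integers $a_1,\ldots,a_m$, decide whether $\sum_ks_ka_k=0$ for some signs $s_k$. Fix an integer $t\ge2$, and set

$$\alpha=1+\sum_ka_k^2,\qquad M=(2\alpha)^t,\qquad T=tm .$$

Let $\beta_k=z\sim\mathcal N(0,I)$ in the span of $u_0,\ldots,u_T$, and let $w=u_1+\cdots+u_m$. The pools are

$$\mathcal X_k=\begin{cases}\{M(u_k+a_ku_0),\ M(u_k-a_ku_0)\},&k\le m,\\ \{Mu_k,\ M^2w\}\cup\{M^2u_j:m<j<k\},&k>m.\end{cases}$$

For fixed $t$, this instance has polynomial size. The first $m$ samples of a policy determine signs $s_k$.

Suppose $\sum_ks_ka_k=0$, and sample $Mu_k$ at each stage $k>m$. Let $X$ have the first $m$ samples as its rows. Then $X^\top\mathbf 1=Mw$ and $XQ_m^{-1}X^\top\preceq I$, so from then on $M^2w$ has variance at most $mM^2\le\alpha M^2$. Each $M^2u_j$ in a pool has variance $M^4/(1+M^2)\le M^2$. The remaining candidates have squared norm at most $\alpha M^2$. Thus,

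$$J_T\le T\log(2\alpha M^2)=T(2t+1)\log(2\alpha).$$

Now suppose $\sum_ks_ka_k\ne0$, and consider any continuation. Before stage $k>m$, only $k-m-1$ further samples have been taken. Each is a multiple of one of the $k-m$ vectors $w,u_{m+1},\ldots,u_{k-1}$, so one of these vectors has been missed.

- If it is some $u_j$, then $M^2u_j$ has variance $M^4$.
- If it is $w$, then $y=u_0-\sum_{i\le m}s_ia_iu_i$ is orthogonal to every sample. Hence, $Q_{k-1}y=y$ and $Q_{k-1}^{-1}\succeq yy^\top/\alpha$. As $y^\top w$ is a nonzero integer, $M^2w$ has variance at least $M^4/\alpha$.

In both cases $h_k\ge M^4/\alpha$, so

$$J_T\ge(T-m)(4t-1)\log(2\alpha).$$

The ratio of the two bounds is $(1-1/t)(4t-1)/(2t+1)$, which exceeds $c$ for large $t$. A $c$-approximation algorithm would therefore output a partition whenever one exists.

**Online policies.** Use the same construction with $m=1$ and arbitrary $M,T$. Replace the first pool by $M$ times $p$ new orthonormal vectors, and let $w$ be one of these $p$ unit vectors, chosen uniformly at random.

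With probability $1-1/p$, the first sample of an online policy is orthogonal to $w$. The counting argument above then gives $h_k\ge M^4$ for all $k\ge2$. A policy that knows $w$ attains $h_k\le M^2$ throughout. The expected ratio is at least

$$\Big(1-\frac1p\Big)\Big(1-\frac1T\Big)\frac{\log M^4}{\log(1+M^2)},$$

which tends to 2 as $p,T,M\to\infty$. $\square$

## G Proof of Theorem 6

Let $z$ collect $\Sigma_0^{-1/2}\beta_1$ and the vectors $W_k^{-1/2}(\beta_{k+1}-A_k\beta_k)$. Then $\beta_k=F_kz$ as in App. A, and Eq. (4) reads $\|z\|\le1$.

**Upper bound.** The designs of $\pi^{\rm D}$ do not depend on the labels. The Kalman prediction of $v^\top z$ has bias $-v^\top Q_k^{-1}z$ and variance $v^\top Q_k^{-1}(Q_k-I)Q_k^{-1}v$. The squared bias is at most $v^\top Q_k^{-2}v$, so the mean squared error is at most $v^\top Q_k^{-1}v$. The risk is thus at most $R_T(\pi^{\rm D})$.

**Lower bound.** We apply Le Cam's two-point method along a hardest direction, in the spirit of [20]. Fix a procedure, and let $\tilde Q_k$ be its random precision matrix. Its expected designs under $z=0$ form a fractional policy $\pi^*$ with $P_k=\mathbb E_0\tilde Q_k$.

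Fix a stage with $g_k^*>0$, and let $v\in\mathcal V_k$ attain $g_k^*$. Set

$$f=\sqrt{g_k^*},\qquad z=P_k^{-1}v/f .$$

Then $v^\top z=f$ and $z^\top P_kz=1$, so both $z$ and $-z$ are admissible.

Consider the transcript through stage $k$, including internal randomness. Its likelihood ratios under $\pm z$, relative to $0$, are

$$\ell_\pm=\exp\Big(\pm z^\top\zeta-\tfrac12z^\top(\tilde Q_k-I)z\Big),$$

where $\zeta$ is the sum of the sampled vectors, each multiplied by its label and its precision. By Jensen's inequality,

$$\mathbb E_0\sqrt{\ell_+\ell_-}\ge\exp\Big(-\tfrac12z^\top(P_k-I)z\Big)\ge e^{-1/2}.$$

For any prediction $\hat y$, the average of the two mean squared errors is

$$\tfrac12\mathbb E_0\big[\ell_+(\hat y-f)^2+\ell_-(\hat y+f)^2\big]\ge2f^2\,\mathbb E_0\frac{\ell_+\ell_-}{\ell_++\ell_-}\ge f^2\Big(\mathbb E_0\sqrt{\ell_+\ell_-}\Big)^2\ge\frac{g_k^*}e .$$

The first inequality minimizes over $\hat y$ pointwise. The second is Cauchy–Schwarz, with $\mathbb E_0(\ell_++\ell_-)=2$.

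The procedure's risk is therefore at least $R_T(\pi^*)/e$. By Thm. 1, this is at least $(e-1)R_T(\pi^{\rm D})/e^2$. $\square$

## H Limitations

Our guarantees concern cumulative worst-case error over the pools. They bound the excess error under any test distributions supported on the pools. They do not compare against a policy tuned to one test distribution, and they give no ratio for an individual stage. In particular, Thm. 3 does not contradict the good average test error reported for the steady-state policy in [1].

We assume linear observations and a known drift law or energy bound. In Thm. 6, the worst-case trajectory is taken separately for each stage. Thm. 4 does not bound the number of exchanges needed to reach stability. Finally, the lower bounds of Thm. 5 concern the logarithmic loss, and use changing pools with large signal-to-noise ratios.
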